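\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\arraystretch}{1.35}

\title{\textbf{When Does More Precise Word of Mouth Help a High Quality Firm? A Short Proof of a Result of Foroughifar and Soberman}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with a good product need not gain when the reviews that buyers read become more accurate. \citet{FS21} establish this in a monopoly model where only some consumers can tell an informative report from noise. When the bad product is worth little enough, the profit of a high quality firm first falls and then rises with precision, while that of a low quality firm falls throughout. Their proof lists the equilibrium price over twelve parameter regions. We give a short, self-contained proof that needs no such list. Every candidate profit is a product of two linear functions of precision, and one logarithmic derivative supplies all the comparative statics. Like the original, the result concerns pure-strategy equilibria under a belief rule that selects the pooling price preferred by the high quality firm. It holds for every mix of consumers when the bad product is worth at most $(4\sqrt2-5)/7\approx0.094$ times the good one, and this bound cannot be raised.
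\end{abstract}

\section{Introduction}

A shopper who is thinking about an unfamiliar product will often ask someone else about it first. She can tell whether the answer is favorable. She may not be able to tell whether the person answering knows anything. The seller therefore faces buyers who have heard different things and who put different weight on what they have heard.

\citet{FS21}, henceforth FS, model such a market. A monopolist knows whether its product is good or bad, and consumers regard the two as equally likely. Half of the reports in circulation are informative and half are noise. Sophisticated consumers know which kind they have received, and naive consumers do not. The main result of FS, their Proposition 2, applies when the bad product has a low value and both types of firm charge the price that the high quality type prefers. As the informative reports become more precise, high quality profit is U-shaped and low quality profit declines.

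A proof has to answer three questions. (1) Why does high quality profit turn only once, when the price may jump three times? (2) Why do these jumps never help the low quality firm? (3) Why is the low quality firm willing to keep imitating?

We answer them by describing a price through the least optimistic consumer who still buys. For the first question, when the bad product has a low value, the high quality firm loses from precision if this consumer is a pessimist and gains otherwise. Its best profit is thus the larger of a falling function and a rising one. For the second, greater precision can only move the firm toward a more optimistic marginal buyer, and such a move lowers the ratio of low quality to high quality sales. The third question then has to be settled only at the highest precision, where low quality profit is smallest. That calculation also gives the exact bound on the value of the bad product.

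Section \ref{lit} places the argument in the literature. Section \ref{model} sets out the model and the result, Section \ref{ext} records two by-products, and Section \ref{concl} concludes. Complete proofs are in Appendix A.

\section{Related Literature}\label{lit}

The model and the result belong to FS, and theirs is the only earlier proof that we know. It introduces three thresholds for precision and three for the share of sophisticated consumers. It then divides that share into four ranges and lists prices and profits on twelve regions in all. The reader is left to verify the order of the regions and the direction in which low quality profit jumps between them. We keep the five candidate prices of FS and their idea of testing imitation at the highest precision. Our contribution is the factorization \eqref{profits} and the comparison \eqref{chain}, which replace the thresholds, the regions and the checks at their borders.

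The explanation of the U-shape is an established one. \citet{LS94} find that a seller often prefers buyers to have either the best available information or none. \citet{JM06} show that profit is often U-shaped in the dispersion of valuations, because a mass-market seller dislikes dispersion and a niche seller likes it. Our treatment of the high quality firm adapts their argument. It does not cover the low quality firm, whose price maximizes the profit of the other type.

For that firm we use three standard ideas. We describe a signal by the posterior that it induces, as in \citet{SS00}. We order optimal choices by increasing differences, here of log profit \citep{Topkis78,MS94}. Finally, more favorable news has a higher likelihood ratio \citep{Milgrom81}. The instances that we need are proved directly, so no outside result is assumed.

\section{The Base Model}\label{model}

The model is that of FS. A firm with zero cost faces a unit mass of consumers with unit demand. It privately observes its quality $Q\in\{G,B\}$, and each quality has prior probability $\frac12$. A good product is worth $1$ to a consumer and a bad one is worth $v\in[0,1)$, which FS denote by $v_B$.

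Each consumer receives a favorable or an unfavorable signal, independently of the others given $Q$. The signal's precision is the probability that it matches the true quality. Precision is $h\in[\frac12,1]$ or $\frac12$, with equal probability and independently of $Q$. A fraction $\lambda\in[0,1]$ of consumers are \emph{sophisticated} and see the precision of their signal. The rest are \emph{naive} and see only whether it is favorable. We write
\[
t=2h-1\in[0,1],\qquad m=\frac{1+v}{2},\qquad k=\frac{1-v}{1+v}\in(0,1].
\]

\subsection{Consumer Beliefs}

A signal of precision $h$ is correct with probability $(1+t)/2$, and a signal of unknown precision is correct with probability $(1+t/2)/2$. Accordingly, Table \ref{scores} gives each group of consumers a \emph{score} $s$ and a \emph{weight} $f_s$. Neither depends on $t$.

\begin{table}[ht]
\centering
\caption{Scores and weights}\label{scores}
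\begin{tabular}{lccccc}
\toprule
Consumer & Sophisticated & Naive & Sophisticated & Naive & Sophisticated\\
Signal & unfavorable, $h$ & unfavorable & noise & favorable & favorable, $h$\\
\midrule
Score $s$ & $-1$ & $-\frac12$ & $0$ & $\frac12$ & $1$\\
Weight $f_s$ & $\frac{\lambda}{4}$ & $\frac{1-\lambda}{2}$ & $\frac{\lambda}{2}$ & $\frac{1-\lambda}{2}$ & $\frac{\lambda}{4}$\\
\bottomrule
\end{tabular}
\end{table}

Group $s$ has mass $f_s(1+st)$ when $Q=G$ and mass $f_s(1-st)$ when $Q=B$. By Bayes' rule, a member who relies on her signal alone assigns probability $(1+st)/2$ to good quality. She is willing to pay
\[
p_s(t)=v+(1-v)\frac{1+st}{2}=m(1+kst).
\]

\subsection{The Game}

The firm posts a price. Each consumer sees the price and her signal, and buys if the expected value of the product is at least the price. Let $\Pi_Q(p)$ be the profit of type $Q$ at price $p$ when consumers rely on their signals alone.

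Call a score of positive weight a \emph{cutoff}. For a cutoff $s$, the total weight and the average of the scores from $s$ upward are
\[
F_s=\sum_{r\ge s}f_r,\qquad e_s=\frac1{F_s}\sum_{r\ge s}rf_r .
\]
The scores average to zero, there are both negative and positive cutoffs, and discarding the lowest scores raises an average. Hence
\begin{equation}\label{tail}
e_s\text{ increases with }s,\qquad \max\{s,0\}\le e_s\le1,\qquad e_s>0\text{ if }s\ge0 .
\end{equation}
Selling to the groups $r\ge s$ at price $p_s(t)$ gives the high and low quality firms the profits
\begin{equation}\label{profits}
H_s(t)=mF_s(1+kst)(1+e_st),\qquad L_s(t)=mF_s(1+kst)(1-e_st).
\end{equation}
A cutoff is \emph{optimal at $t$} if it maximizes $H_s(t)$. A price can be raised to the valuation of its marginal buyer without losing sales. So the maximizers of $\Pi_G$ are exactly the prices $p_s(t)$ with $s$ optimal, and \eqref{profits} gives $\Pi_G$ and $\Pi_B$ at these prices.\footnote{This includes $t=0$. There every valuation equals $m$, and the only optimal cutoff is the lowest, which has $F_s=1$.}

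\subsection{Equilibrium}

Given equilibrium profits $u_G$ and $u_B$, say that a price $p$ charged by neither type \emph{tempts} type $Q$ if $\Pi_Q(p)>u_Q$.

\begin{definition}\label{eqm}
An equilibrium is a pure-strategy perfect Bayesian equilibrium with the following beliefs at prices charged by neither type. A price that tempts exactly one type is attributed to that type. At any other such price, consumers rely on their signals alone.
\end{definition}

This is the belief rule in Section 3.3.1 of FS, who motivate it by the criterion of \citet{CK87}. They leave implicit the demand against which the gain from a deviation is measured. We measure it by $\Pi_Q$, and Lemma \ref{pool} shows that this yields the pricing rule stated by FS and used in their proof. A reader who takes that pricing rule as given may skip the proof of the lemma.

\subsection{Results}

\begin{lemma}\label{pool}
Let $v<\frac18$. In every equilibrium both types charge the same price. A price $p$ is an equilibrium price if and only if it maximizes $\Pi_G$ and $\Pi_B(p)\ge v$.
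\end{lemma}

Equilibrium profits are therefore $H_s(t)$ and $L_s(t)$ for an optimal cutoff $s$. The next lemma describes how these functions depend on precision.

\begin{lemma}\label{mono}
For every $\lambda\in[0,1]$ and $v\in[0,1)$, the following hold on $0\le t\le1$.\\
$(i)$ Every $L_s$ is strictly decreasing.\\
$(ii)$ If $s$ is optimal at $t$ and $s'$ is optimal at $t'>t$, then $s'\ge s$.\\
$(iii)$ $H_s$ is strictly increasing if $s\ge0$. It is strictly decreasing if $s<0$ and $v\le\frac15$.
\end{lemma}

In \eqref{profits}, the coefficient $ks$ measures the effect of precision on price, and $\pm e_s$ measures its effect on sales. Price depends on the marginal buyer and sales depend on the average buyer, who is at least as optimistic. So any gain in price is too small to make up for the sales that the low quality firm loses. For the high quality firm both coefficients rise with the cutoff, so precision favors higher cutoffs.

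We can now state Proposition 2 of FS, with an explicit bound and strict monotonicity.

\begin{prop}\label{main}
Let $0\le v\le\bar v=(4\sqrt2-5)/7$ and $\lambda\in[0,1]$. An equilibrium in the sense of Definition \ref{eqm} exists for every $h\in[\frac12,1]$. There is a threshold $h^*(\lambda)\in(\frac12,1)$, which also depends on $v$, such that whichever equilibrium is chosen at each $h$:\\
$(a)$ high quality profit is strictly decreasing in $h$ on $[\frac12,h^*(\lambda)]$ and strictly increasing on $[h^*(\lambda),1]$;\\
$(b)$ low quality profit is strictly decreasing in $h$ on $[\frac12,1]$.
\end{prop}

Part (b) includes the points where the price jumps. At such a point the high quality firm is indifferent between two cutoffs. The low quality firm earns the fraction $(1-e_st)/(1+e_st)$ of high quality profit, and this fraction is smaller at the higher cutoff. It does not matter which two cutoffs are involved or where the jump occurs.

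\section{Extensions}\label{ext}

\subsection{The Bound on the Value of the Bad Product}

FS define their bound implicitly, as the value of $v$ that equals the minimum over $\lambda$ of low quality profit at $h=1$. The next result shows that Proposition \ref{main} gives up none of the available range.

\begin{prop}\label{sharp}
If $\bar v<v<\frac18$, there is a $\lambda\in(0,1)$ for which no equilibrium in the sense of Definition \ref{eqm} exists at $h=1$. Hence $\bar v$ cannot be replaced by a larger constant in Proposition \ref{main}.
\end{prop}

For example, take $v=0.1$, $\lambda=\frac12$ and $h=1$. The only maximizer of $\Pi_G$ is $0.775$. At this price the low quality firm earns $0.775/8<0.1$, so it would rather charge $v$.

\subsection{The Share of Informative Signals}

The argument for part (b) does not depend on the particular entries of Table \ref{scores}.

\begin{prop}\label{share}
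Suppose that a signal has precision $h$ with probability $\gamma\in(0,1)$, and precision $\frac12$ otherwise. Fix $\lambda\in[0,1]$ and $v\in[0,1)$. If $p(h)$ maximizes $\Pi_G$ at each $h$, then $\Pi_B(p(h))$ is strictly decreasing on $[\frac12,1]$.
\end{prop}

This describes profit at the common price that the high quality firm prefers. It does not assert that this price is an equilibrium for all such parameters.

\section{Conclusions and Implications}\label{concl}

Both halves of the result of FS come from comparing the marginal buyer with the average buyer. When the bad product is worth at most $\bar v$, the high quality firm loses from precision exactly as long as it serves consumers whose information has made them pessimistic. The low quality firm loses while the set of groups served stays fixed, and loses again whenever that set shrinks. The share of sophisticated consumers affects where these changes happen, but the proof never needs to locate them.

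\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix A}

\subsection*{Proof of Lemma \ref{pool}}

In equilibrium no price $p$ tempts $G$, since under the belief rule $G$ would earn at least $\Pi_G(p)>u_G$ by charging it. Consumers with favorable signals accept any $p\le\frac12$, so $\Pi_G(p)\ge p/2$ on $[0,\frac12]$, and hence $u_G\ge\frac14$.

If the types charged different prices, $B$ would be revealed and earn at most $v$, while the price of $G$ would lie in $[\frac14,1]$. By copying it, $B$ would sell at least to the half of the market whose signals are noise, and earn at least $\frac18>v$. So both types charge one price $p$, and $u_Q=\Pi_Q(p)$. No price tempts $G$, so $p$ maximizes $\Pi_G$. Everyone buys at the price $v$ whatever her belief, so $\Pi_B(p)\ge v$.

Conversely, let both types charge a price $p$ with these two properties. No price tempts $G$. A price that tempts $B$ is therefore attributed to $B$ and earns at most $v$. This is no gain for either type, because $\Pi_B(p)\ge v$ and $\Pi_G(p)\ge\Pi_G(v)=v$. A price $p'$ that tempts neither type earns $\Pi_Q(p')\le\Pi_Q(p)$. \qed

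\subsection*{Proof of Lemma \ref{mono}}

For $a,b\in[-1,1]$ and $0<t<1$, the logarithmic derivative of $(1+at)(1+bt)$ is
\[
D(a,b)=\frac{a}{1+at}+\frac{b}{1+bt}
=a+b-t\left(\frac{a^2}{1+at}+\frac{b^2}{1+bt}\right).
\]
The first expression is strictly increasing in $a$ and in $b$. The second shows that $D(a,b)<a+b$ unless $a=b=0$. The logarithmic derivatives of $H_s$ and $L_s$ are $D(ks,e_s)$ and $D(ks,-e_s)$, and by \eqref{tail} the numbers $s$ and $e_s$ are never both zero. In each case below, strict monotonicity on $(0,1)$ extends to $[0,1]$ by continuity.

$(i)$ By \eqref{tail}, $D(ks,-e_s)<ks-e_s\le0$.

$(ii)$ For a cutoff $r<s$ we have $D(kr,e_r)<D(ks,e_s)$, so $H_r/H_s$ is strictly decreasing. (The denominator is positive on $[0,1]$ because $s>-1$.) If $s$ is optimal at $t$, this ratio is at most $1$ at $t$ and thus below $1$ at $t'$. So $r$ is not optimal at $t'$.

$(iii)$ If $s\ge0$, then $D(ks,e_s)>D(0,0)=0$. If $s<0$ and $v\le\frac15$, then $D(ks,e_s)<ks+e_s\le0$, because $e_{-1}=0$ and $e_{-1/2}=\frac{\lambda}{4-\lambda}\le\frac13\le\frac k2$. \qed

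\subsection*{Proof of Proposition \ref{main}}

Since $\bar v<\frac18$, Lemma \ref{pool} and all parts of Lemma \ref{mono} apply.

\medskip\noindent\emph{Part (a).} High quality profit is $\max\{U,V\}$, where $U=\max_{s<0}H_s$ and $V=\max_{s\ge0}H_s$. Both functions are continuous. By Lemma \ref{mono}$(iii)$, $U$ is strictly decreasing and $V$ is strictly increasing. At $t=0$ we have $U=m>V$. At $t=1$ the price $m\ge\frac12$ sells to $\frac{3+\lambda}{4}$ of the market and earns at least $\frac38$, while $U\le p_{-1/2}(1)=\frac{1+3v}{4}<\frac38$. So $V(1)>U(1)$, and the two functions cross at a unique $t^*\in(0,1)$. Take $h^*(\lambda)=(1+t^*)/2$.

\medskip\noindent\emph{Part (b).} Let $s$ be optimal at $t$ and $s'$ be optimal at $t'>t$. Then
\begin{equation}\label{chain}
L_{s'}(t')<L_{s'}(t)=H_{s'}(t)\,\frac{1-e_{s'}t}{1+e_{s'}t}
\le H_s(t)\,\frac{1-e_st}{1+e_st}=L_s(t).
\end{equation}
The first inequality is Lemma \ref{mono}$(i)$. The second holds because $s$ is optimal at $t$, and because $e_{s'}\ge e_s$ by Lemma \ref{mono}$(ii)$ and \eqref{tail}.

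\medskip\noindent\emph{Existence.} By Lemma \ref{pool}, it suffices to show that $L_s(t)\ge v$ whenever $s$ is optimal at $t$. This is clear if $v=0$, so let $v>0$. Inequality \eqref{chain} used only the optimality of the cutoffs, so it reduces the claim to $t=1$. There prices and sales are as follows.
\[
\begin{array}{l|ccccc}
s & -1 & -\frac12 & 0 & \frac12 & 1\\ \hline
\text{Price }p_s(1) & v & \frac{1+3v}{4} & \frac{1+v}{2} & \frac{3+v}{4} & 1\\
\text{Sales of }G & 1 & 1 & \frac{3+\lambda}{4} & \frac{3-\lambda}{4} & \frac{\lambda}{2}\\
\text{Sales of }B & 1 & 1-\frac{\lambda}{2} & \frac{1+\lambda}{4} & \frac{1-\lambda}{4} & 0
\end{array}
\]
In the first three columns $B$ earns at least $\min\{v,\frac18\}=v$. The last column is not optimal, since $\frac\lambda2\le\frac{3+\lambda}{8}$ and $G$ earns more than this in the third. If $s=\frac12$ is optimal, comparison with the third column gives
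\begin{equation}\label{lam}
(3+v)(3-\lambda)\ge2(1+v)(3+\lambda),\qquad\text{that is,}\qquad
\lambda\le\lambda_0=\frac{3(1-v)}{5+3v}.
\end{equation}
Then
\begin{equation}\label{bound}
L_{1/2}(1)=\frac{(3+v)(1-\lambda)}{16}\ge\frac{(3+v)(1-\lambda_0)}{16}
=v+\frac{3(1-10v-7v^2)}{8(5+3v)} .
\end{equation}
The last fraction is nonnegative because $\bar v$ is the positive root of $1-10v-7v^2$. \qed

\subsection*{Proof of Proposition \ref{sharp}}

Let $t=1$ and $0<\lambda<\lambda_0$. In the table above, the third column earns $G$ at least $\frac38$, which is more than the first two. It also earns more than the last, as already shown, and by \eqref{lam} it earns less than the fourth. So $\frac12$ is the only optimal cutoff. Since $v>\bar v$, the last fraction in \eqref{bound} is negative, and $L_{1/2}(1)<v$ for $\lambda$ close to $\lambda_0$. By Lemma \ref{pool} there is no equilibrium. \qed

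\subsection*{Proof of Proposition \ref{share}}

Give the five groups the scores $-1,-\gamma,0,\gamma,1$, with weights $f_{\pm1}=\lambda\gamma/2$, $f_{\pm\gamma}=(1-\lambda)/2$ and $f_0=\lambda(1-\gamma)$. Their masses are again $f_s(1+st)$ under $G$ and $f_s(1-st)$ under $B$, and the scores again average to zero. So \eqref{tail}, \eqref{profits} and the description of the maximizers of $\Pi_G$ remain valid. Parts $(i)$ and $(ii)$ of Lemma \ref{mono} use nothing else, and \eqref{chain} follows from them as before. \qed

\end{document}
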